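\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Rigidity of Exponential Families]{On the Rigidity of Exponential
Families: a Sharp Tail Criterion and the Exceptional Role of the Hellinger
Immersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

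\subjclass[2020]{Primary 62B15; Secondary 62B11, 53B12, 30D20}
\keywords{information geometry, Hellinger immersion, R\'enyi divergence,
exponential families, comparison of experiments, rigidity}

\begin{document}

\begin{abstract}
Information geometry describes a statistical model through the divergences
between its members. We ask when these divergences determine the model up to
statistical equivalence.

We answer this question for the R\'enyi divergences of order
\(0<\alpha\leq1\) and the full exponential family generated by a log concave
density \(e^{-V}\) that is either radial on \(\R^d\), or defined on the line
with its right tail eventually at least as heavy as its left. The family is
determined by its divergences of order \(\alpha\), among all models on all
sample spaces, if and only if
\[
\alpha=\frac12\qquad\text{and}\qquad\int^\infty\frac{V(r)}{r^3}\,dr=\infty .
\]
The order \(1/2\) corresponds to the Hellinger distance, so the integral
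decides whether the immersion by square roots of densities determines the
model.

The failure of the other orders does not depend on log concavity or on the
tails. If the base measure has a density bounded below on some ball, then no
order in \((0,1]\) other than \(1/2\) determines the family. The
counterexamples have strictly positive densities and match the divergence
exactly at every pair of parameters. For the normal location family we
exclude the orders \(1<\alpha<\infty\) as well.
\end{abstract}

\maketitle
\tableofcontents

\section*{Notation}

\begin{center}
\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
\(\nu\), \(M\), \(\Theta\) & Base measure, its Laplace transform, and the
  interior of \(\{M<\infty\}\)\\
\(P_\theta\), \(Q_\theta\) & The exponential family and a competing model\\
\(q_\theta\), \(L_\theta\) & Density of \(Q_\theta\) and the product
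  \(M(\theta)q_\theta\)\\
\(D_\alpha\), \(\beta\) & R\'enyi divergence of order \(\alpha\), and
  \(\beta=1-\alpha\)\\
\(V^*(y)\) & Legendre transform \(\sup_{r\geq0}\,(yr-V(r))\)\\
\(\zeta=\xi+iy\) & Complex variable\\
\(s\), \(t\) & \(\alpha\theta+\beta\eta\) and \(\theta-\eta\), for a pair of
  parameters \((\theta,\eta)\)\\
\(C\) & A finite constant that may change from line to line\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction}

Let \(\{p_\theta\}_{\theta\in\Theta}\) be a smooth family of densities with
respect to a measure \(\mu\), and let
\(\theta\mapsto\sqrt{p_\theta}\in L^2(\mu)\) be its Hellinger immersion. Under
moment and replacement conditions, Amir and Ghosh \cite{AG} express the term
of order \(1/n^2\) in the covariance of an efficient estimator through a
tensor
\[
P=\tfrac12R^\sharp+S^\sharp+D .
\]
The first two summands are computed from the fundamental forms of the
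immersion. The third, which they call the Hellinger discrepancy, stands for
the probabilistic information that this geometry misses. It is natural to ask
whether such information is lost for good, or whether it can be recovered
from the immersion as a whole.

Two Hellinger immersions differ by a linear isometry exactly when the two
models have the same pairwise Hellinger distances. The question is therefore
whether these distances determine the statistical experiment. It makes equal
sense for every R\'enyi divergence
\[
D_\alpha(p\,\|\,q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\,d\mu,
\qquad
D_1(p\,\|\,q)=\int p\log\frac pq\,d\mu,
\]
of which \(D_{1/2}\) is a monotone function of the Hellinger distance. We
call a model \(\alpha\)-rigid if every model with the same divergences of
order \(\alpha\) is equivalent to it. The competing model may have any sample
space and is subject to no regularity assumption.

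We study rigidity for full exponential families, which are the flat models of
information geometry. Suppose that the base measure has a log concave density
\(e^{-V}\), either radial or on the line with \(V(-x)\geq V(x)\) for large
\(x\). Corollary~\ref{cor:class} shows that for \(0<\alpha\leq1\) the family
is \(\alpha\)-rigid precisely when
\[
\alpha=\frac12\qquad\text{and}\qquad\int^\infty V(r)\,r^{-3}\,dr=\infty .
\]
For example, the family generated by \(\exp(-|x|^p)\), \(p\geq1\), is
determined by its Hellinger immersion if and only if \(p\geq2\). If
\(V(x)=x^2/(\log|x|)^\gamma\) for large \(|x|\), it is determined if and only
if \(\gamma\leq1\). None of these families is determined by a divergence of
any other order in \((0,1]\), however close to \(1/2\).

The corollary follows from Theorem~\ref{thm:main}, whose three parts need no
log concavity and rest on different mechanisms. Rigidity comes from
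continuing the immersion to complex parameters, where positivity of the
densities supplies the boundary bound in a Phragm\'en Lindel\"of argument.
When the integral converges, a pair of one sided convolution operators bends
the immersion isometrically within the positive functions. For
\(\alpha\in(0,1)\) with \(\alpha\neq1/2\), a periodic perturbation of the
density can contribute with a negative sign at its second harmonic. This is
impossible at \(\alpha=1/2\), and it lets an iteration remove errors at all
frequencies.

\subsection{Relation to previous work}

An experiment is determined by its Hellinger transform, which involves all
finite sets of parameters and all exponents \cite{LeCam,Strasser}. We use
only pairs of parameters and a single exponent. A statistic that preserves
the finite values of a strictly convex divergence is pairwise sufficient
\cite{LV}, and hence sufficient in a dominated model \cite{HS}. That argument
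requires one model to be the image of the other, which is not assumed here.

The derivatives of a divergence along the diagonal define a metric and a pair
of connections \cite{Eguchi,AN}. L\^e proved that such structures are realized
by statistical models \cite{Le}. Her theorem prescribes derivatives through
order three on the diagonal, whereas our constructions match the divergence
at all pairs of parameters.

The closest classical uniqueness result is Cram\'er's decomposition theorem
\cite{Cramer}, whose stability is studied in \cite{BCG}. For a location family
on the line, \(\int p_\theta^\alpha p_\eta^{1-\alpha}\) is a convolution of two
nonnegative functions. Cram\'er's theorem therefore identifies the normal
family among location families at every order \(0<\alpha<1\), and the special
role of \(\alpha=1/2\) cannot be seen within that class. In machine learning,
nonnegative factorizations of the Gaussian kernel are known as positive random
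features, and both the exponential and the Poisson factorization appear in
\cite{CRT}.

Our proofs borrow several classical ideas. The use of a critical Phragm\'en
Lindel\"of principle comes from the uncertainty principles of Hardy and
Beurling \cite{Hardy,Hormander}. The entire functions of the appendix follow
constructions of Ingham and of Gelfand and Shilov \cite{Ingham,GS}, and we
apply the factorization of Wiener and Hopf to one of them. The removal of an
error by successive oscillatory corrections follows Nash \cite{Nash}. A
related contrast between \(L^2\) and the other \(L^p\) spaces, for
dissipativity of differential operators of higher order, was found by Langer
and Maz'ya \cite{LM}.

\subsection{Organization of the article}

Section~\ref{sec:setting} fixes the setting and reduces the construction of
counterexamples to dimension one. Section~\ref{sec:main} states the main
theorem and derives its consequences. Its three parts are proved in
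Sections~\ref{sec:rigid}, \ref{sec:bend} and \ref{sec:orders}.
Section~\ref{sec:conclusion} lists the cases left open, and
Appendix~\ref{appendix} constructs two auxiliary entire functions.

\section{Exponential Families and Their Divergences}\label{sec:setting}

\subsection{Equivalence and rigidity}

Let \(\nu\) be a probability measure on \(\R^d\) whose Laplace transform
\(M(\theta)=\int e^{\theta\cdot x}\,\nu(dx)\) is finite near the origin, and let
\(\Theta\) be the interior of \(\{M<\infty\}\). The exponential family
generated by \(\nu\) is
\[
P_\theta(dx)=M(\theta)^{-1}e^{\theta\cdot x}\,\nu(dx),\qquad\theta\in\Theta .
\]
A family \((Q_\theta)_{\theta\in\Theta}\) of probability measures on a
measurable space is \emph{equivalent} to \((P_\theta)\) if there is a
statistic \(T\) with values in \(\R^d\) such that
\[
dQ_\theta=M(\theta)^{-1}e^{\theta\cdot T}\,dQ_0
\qquad\text{for all }\theta\in\Theta .
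\]
In that case \(T\) is sufficient and has law \(P_\theta\) under \(Q_\theta\).
The condition says that the two likelihood ratio processes have the same law,
so it is equivalence in the sense of Le Cam.

\begin{definition}[Rigidity]
The measure \(\nu\), or the family it generates, is \emph{\(\alpha\)-rigid} if
every family \((Q_\theta)\) with
\(D_\alpha(Q_\theta\|Q_\eta)=D_\alpha(P_\theta\|P_\eta)\) for all
\(\theta,\eta\in\Theta\) is equivalent to \((P_\theta)\).
\end{definition}

\subsection{Unnormalized densities}

Suppose that \(Q_\theta\) has density \(q_\theta\) with respect to \(\mu\), and
put \(L_\theta=M(\theta)q_\theta\). For \(0<\alpha<1\) and \(\beta=1-\alpha\),
normalization and equality of the divergences together amount to
\begin{equation}\label{eq:kernel}
\int L_\theta^\alpha L_\eta^\beta\,d\mu=M(\alpha\theta+\beta\eta).
\end{equation}
For \(\alpha=1\) they amount to
\begin{equation}\label{eq:kernelKL}
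\int L_\theta\,d\mu=M(\theta),\qquad
\int L_\theta\log\frac{L_\theta}{L_\eta}\,d\mu=(\theta-\eta)\cdot\nabla M(\theta).
\end{equation}
These identities make sense for finite base measures of any mass, and they
hold for \(L_\theta(x)=e^{\theta\cdot x}\) with \(\mu=\nu\). They are preserved
by disjoint unions of sample spaces, under which base measures add. They are
also preserved by products.

\begin{definition}[Deformation]
Let \(\nu_0\) be a finite measure on \(\R\) whose Laplace transform is finite
everywhere. A \emph{deformation of \(\nu_0\) of order \(\alpha\)} is a family
\((L_\theta)_{\theta\in\R}\) of strictly positive functions on a
\(\sigma\)-finite measure space with two properties. It satisfies
\eqref{eq:kernel}, or \eqref{eq:kernelKL} if \(\alpha=1\), with the Laplace
transform of \(\nu_0\) in place of \(M\). Moreover,
\(\theta\mapsto\log L_\theta(\omega)\) is real analytic and not affine for all
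\(\omega\) in a set of positive measure.
\end{definition}

\begin{lemma}[Substitution]\label{lem:subst}
Let \(0<\alpha\leq1\), and suppose that \(\nu_0\) has a deformation of order
\(\alpha\). Let \(\nu_1\) be Lebesgue measure on \([0,1]^{d-1}\). If
\(\nu\geq c\,\nu_0\otimes\nu_1\) in some affine coordinates, with \(c>0\), then
\(\nu\) is not \(\alpha\)-rigid.
\end{lemma}

\begin{proof}
An affine change of \(x\) reparametrizes the family linearly, so we may work
in the given coordinates. Write \(\theta=(\theta_1,\theta')\), and let the
deformation be defined on \((\Omega,\mu)\). Take the disjoint union of
\[
\bigl(\Omega\times[0,1]^{d-1},\ c\,\mu\otimes\nu_1\bigr)
\qquad\text{and}\qquad
\bigl(\R^d,\ \nu-c\,\nu_0\otimes\nu_1\bigr),
\]
with the function \(L_{\theta_1}(\omega)e^{\theta'\cdot x'}\) on the first part
and \(e^{\theta\cdot x}\) on the second. Division by \(M(\theta)\) gives
positive probability densities with the same divergences as \((P_\theta)\). If
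this model were equivalent to \((P_\theta)\), then for almost every \(\omega\)
the function \(\log L_{\theta_1}(\omega)\) would be affine in rational
\(\theta_1\) near zero. This is impossible where it is analytic and not affine.
\end{proof}

\section{The Rigidity Criterion}\label{sec:main}

\subsection{Main theorem}

\begin{theorem}[Rigidity and flexibility]\label{thm:main}
Let \(\nu\) be a probability measure on \(\R^d\) whose Laplace transform is
finite near the origin.
\begin{enumerate}
\item Let \(V\geq0\) be continuous on \([0,\infty)\), with \(V(r)/r\)
nondecreasing and \(\int_1^\infty V(r)r^{-3}\,dr=\infty\). If
\(\int e^{V(|x|)}\,\nu(dx)<\infty\), then \(\nu\) is \(\frac12\)-rigid.
\item Let \(V\) be finite and nondecreasing on \([0,\infty)\), with
\(\int_1^\infty V(r)r^{-3}\,dr<\infty\). If \(\nu\geq e^{-V(x_1)}\,dx\) on
\([0,\infty)\times[0,1]^{d-1}\) in some affine coordinates, then \(\nu\) is not
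\(\frac12\)-rigid.
\item If \(\nu\) dominates a positive multiple of Lebesgue measure on some
ball, then \(\nu\) is not \(\alpha\)-rigid for any \(\alpha\in(0,1]\) with
\(\alpha\neq\frac12\).
\end{enumerate}
In \textup{(2)} and \textup{(3)} the competing model can be chosen with
strictly positive densities.
\end{theorem}

Part (1) with \(V(r)=r^2\) applies to every base measure of bounded support,
and thus to all exponential families on finite sample spaces. Part (2) needs a
heavy tail in one direction only, and applies for instance to the gamma
families.

\begin{corollary}[Classification]\label{cor:class}
Let \(\nu\) have a log concave density of one of two forms: \(e^{-V(|x|)}\) on
\(\R^d\), or \(e^{-V(x)}\) on \(\R\) with \(V(-x)\geq V(x)\) for all large \(x\).
The value \(V=+\infty\) is allowed. For \(0<\alpha\leq1\), the measure \(\nu\) is
\(\alpha\)-rigid if and only if \(\alpha=\frac12\) and
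\(\int^\infty V(r)r^{-3}\,dr\) diverges at infinity.
\end{corollary}

\begin{proof}
The density is bounded below on a ball, so part (3) excludes
\(\alpha\neq\frac12\). If \(V(r)=\infty\) for large \(r\), the support is bounded
and part (1) applies. Otherwise \(V\) is finite, convex and increasing on some
\([r_0,\infty)\) with \(r_0>0\), and it grows at least linearly. If the
integral diverges, apply part (1) to the convex function that vanishes on
\([0,r_0]\) and equals \(\frac12(V(r)-V(r_0))\) afterwards. If it converges,
translate by \(r_0\) along the first axis and apply part (2) with
\(V(r+r_0+\sqrt d)\).
\end{proof}

\begin{corollary}[Limits of experiments]\label{cor:limit}
Let \(\nu\) be as in Theorem~\ref{thm:main}\textup{(1)}, and let
\((Q_{n,\theta})_{\theta\in\R^d}\) be any sequence of experiments. If
\(D_{1/2}(Q_{n,\theta}\|Q_{n,\eta})\to D_{1/2}(P_\theta\|P_\eta)\) for all
\(\theta,\eta\), then the sequence converges weakly to \((P_\theta)\).
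\end{corollary}

\begin{proof}
The equivalence classes of experiments with a fixed parameter set form a
compact space in the weak topology, on which the Hellinger affinities are
continuous \cite{LeCam,Strasser}. Every cluster point of the sequence has the
affinities of \((P_\theta)\), and so is equivalent to it.
\end{proof}

Whenever rigidity fails, a constant sequence shows that the corresponding
statement about limits fails too.

\subsection{Interpretation for the covariance correction}

\begin{remark}[The Hellinger discrepancy]
In dimension one and in Fisher arc length, the tensor of \cite{AG} is
\(P=\Var(\ell'')-\frac14(\mathbb E\,\ell''')^2\), where \(\ell\) is the log
likelihood of one observation. For \(\theta>0\), the families \(N(\theta,1)\) and
\(\mathrm{Poisson}(\theta^2/4)\) both have affinity \(e^{-(\theta-\eta)^2/8}\),
while \(P=0\) for the first and \(P=3/(4\theta^2)\) for the second. Hence no
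local invariant of the immersion determines the discrepancy \(D\). Under
Theorem~\ref{thm:main}(1), the immersion over the whole parameter space
nevertheless determines the law of the likelihood ratio process, and with it
both \(P\) and \(D\).
\end{remark}

\section{Rigidity of the Hellinger Immersion}\label{sec:rigid}

\subsection{A maximum principle in a quadrant}

We use the following estimate of Ahlfors and Beurling
\cite[Section IV.6]{GM}. Let \(\Omega\subset\{|\zeta|<R\}\) be a Jordan domain
that meets each circle \(|\zeta|=\sigma\), \(0<\sigma<R\), in one arc of angle
\(\vartheta(\sigma)\). Then the harmonic measure of
\(\partial\Omega\cap\{|\zeta|=R\}\) at \(\zeta\in\Omega\) is at most
\begin{equation}\label{eq:AB}
\frac8\pi\exp\Bigl(-\pi\int_{|\zeta|}^R\frac{d\sigma}{\sigma\vartheta(\sigma)}\Bigr).
\end{equation}

\begin{lemma}[Phragm\'en Lindel\"of principle]\label{lem:PL}
Let \(V\) be as in Theorem~\ref{thm:main}\textup{(1)}. Let \(u\geq0\) be
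continuous on the closed first quadrant, subharmonic inside, and zero on the
boundary. If \(u(\xi+iy)\leq V^*(\xi)\), then \(u=0\).
\end{lemma}

\begin{proof}
Put \(X(\rho)=V(\rho)/\rho\). Since \(X\) is nondecreasing,
\begin{equation}\label{eq:legendre}
0\leq\xi\leq X(\rho)\quad\Longrightarrow\quad V^*(\xi)\leq\xi\rho .
\end{equation}
Let \(N(r)=r^{-2}\max_{|\zeta|=r}u(\zeta)\), a continuous function of \(r>0\).
For \(g>0\) set \(\delta_g(\sigma)=\min\{X(g\sigma)/\sigma,\frac12\}\). Suppose
that \(|\zeta|=\sigma\) and \(\arg\zeta\geq\frac\pi2-\delta_g(\sigma)\). Then
\(\xi\leq X(g\sigma)\) and \(y\geq\sigma/2\), so \eqref{eq:legendre} gives
\(u(\zeta)\leq g\sigma\xi\leq g\im\zeta^2\).

Apply \eqref{eq:AB} to the subharmonic function \(u-g\im\zeta^2\) on the domain
given by \(0<|\zeta|<R\) and \(0<\arg\zeta<\frac\pi2-\delta_g(|\zeta|)\). This
function is at most \(N(R)R^2\) on the outer arc and at most zero on the rest
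of the boundary. Since \(\pi/(\frac\pi2-\delta)\geq2+\delta\), we obtain
\begin{equation}\label{eq:N}
N(r)\leq g+3N(R)\exp\Bigl(-\int_r^R\delta_g(\sigma)\,\frac{d\sigma}\sigma\Bigr),
\qquad r\leq R .
\end{equation}
Letting \(g\to0\) gives \(N(r)\leq3N(R)\).

Suppose that \(N(r_0)>0\). Put \(N_j=2^jN(r_0)\) and \(g_j=N_j/8\). Let \(r_j\) be
the first \(r\geq r_0\) with \(N(r)=N_j\), and let \(r_j=\infty\) if there is none.
Fix \(j\) with \(r_j<\infty\). For \(\sigma\geq r_j\) we have
\[
V^*(\sigma)\geq N(\sigma)\sigma^2\geq\tfrac13N_j\sigma^2>2g_j\sigma^2,
\]
so \(X(2g_j\sigma)<\sigma\) by \eqref{eq:legendre}. In particular
\(\delta_{g_j}(\sigma)\geq X(g_j\sigma)/(2\sigma)\). For \(r_j<R<r_{j+1}\) we have
\(N(R)\leq2N_j\), so the integral in \eqref{eq:N} with \(r=r_j\) and \(g=g_j\) is at
most \(\log(48/7)<2\). Substituting \(\rho=g_j\sigma\) gives the first of the
bounds
\[
\int_{g_jr_j}^{g_jr_{j+1}}\frac{X(\rho)}{\rho^2}\,d\rho\leq\frac4{g_j},
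\qquad
\int_{g_jr_{j+1}}^{g_{j+1}r_{j+1}}\frac{X(\rho)}{\rho^2}\,d\rho\leq\frac1{2g_j}.
\]
The second is needed only when \(r_{j+1}<\infty\), and then follows from
\(X(2g_jr_{j+1})<r_{j+1}\). These intervals cover \([g_0r_0,\infty)\), and
\(\sum_j1/g_j<\infty\). Hence \(\int^\infty V(\rho)\rho^{-3}\,d\rho<\infty\), a
contradiction.
\end{proof}

\subsection{Complex parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(1)}]
The hypotheses force \(V(r)/r\to\infty\). Thus \(V^*\) is finite,
\(\Theta=\R^d\), and \(M(\theta)\leq Ce^{V^*(|\theta|)}\). Let \((Q_\theta)\) have
the same Hellinger distances as \((P_\theta)\). It is continuous in total
variation, so it is dominated by a mixture \(\mu\) of countably many of its
members. Put \(\varphi_\theta=L_\theta^{1/2}\). By \eqref{eq:kernel}, the
assignment \(e^{\theta\cdot x/2}\mapsto\varphi_\theta\) extends to a linear
isometry from the closed complex span of these exponentials in \(L^2(\nu)\)
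into \(L^2(\mu)\).

Fix \(\theta,v\in\R^d\) with \(|v|\leq\frac12\). The map
\(\zeta\mapsto e^{(\theta+\zeta v)\cdot x/2}\) is entire with values in
\(L^2(\nu)\). Its values lie in that span for real \(\zeta\), and therefore for
all \(\zeta\). Let \(\varphi_{\theta+\zeta v}\) be its image, so that
\(\|\varphi_{\theta+\zeta v}\|_2^2=M(\theta+\xi v)\). The product
\[
G(\zeta)=\varphi_{\theta+\zeta v}\,\varphi_{\theta-\zeta v}
\]
is entire with values in \(L^1(\mu)\). For real \(\zeta\) both factors are
nonnegative, so \(\|G(\zeta)\|_1=M(\theta)\) by \eqref{eq:kernel}. For all
\(\zeta\), the Cauchy Schwarz inequality and the convexity of \(V^*\) give
\[
\log\|G(\zeta)\|_1\leq\tfrac12\log\bigl(M(\theta+\xi v)M(\theta-\xi v)\bigr)
\leq C_\theta+V^*(|\xi|),
\]
where we take \(C_\theta\geq\log M(\theta)\). The function
\(\max\{\log\|G\|_1-C_\theta,0\}\) is subharmonic and vanishes on both axes.
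Lemma~\ref{lem:PL}, applied in each quadrant, shows that \(G\) is bounded, and
Liouville's theorem shows that it is constant. Consequently
\[
L_\theta L_\eta=L_{(\theta+\eta)/2}^2\quad\text{almost everywhere,}
\qquad\theta,\eta\in\R^d .
\]

It follows that the sets \(\{L_\theta>0\}\) agree up to null sets. On their
common part, \(\ell_\theta=\log(L_\theta/L_0)\) satisfies
\(\ell_\theta+\ell_\eta=2\ell_{(\theta+\eta)/2}=\ell_{\theta+\eta}\). It is also
continuous in \(Q_0\) probability. Hence \(\ell_\theta=\theta\cdot T\), where
\(T_i\) is the value of \(\ell\) at the \(i\)th basis vector. This is the required
equivalence.
\end{proof}

\section{Isometric Deformations under a Heavy Tail}\label{sec:bend}

We prove Theorem~\ref{thm:main}(2) by finding a second factorization of part
of the kernel \(M((\theta+\eta)/2)\). Its factors may change sign, but each is
dominated by a single exponential in \(\theta\). Another part of the kernel
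then restores positivity.

\subsection{Two convolution operators}

The following lemma is proved in Appendix~\ref{appendix}. It is the only place
where the convergence of the integral is used.

\begin{lemma}[Auxiliary entire functions]\label{lem:entire}
Let \(V\) be as in Theorem~\ref{thm:main}\textup{(2)}. There is a continuous
\(W\geq0\) with \(W\geq V\) on \([1,\infty)\), with \(W(r)/r\) increasing to
infinity, and with
\begin{equation}\label{eq:doubling}
0<\lambda^{5/3}W^*(y)\leq W^*(\lambda y)\leq\lambda^3W^*(y),
\qquad\lambda\geq1,\ y>0 .
\end{equation}
There are also \(\gamma>0\) and nonconstant even entire functions \(\Phi\) and
\(a\), real on both axes, such that
\[
|\Phi(\xi+iy)|\leq Ce^{W^*(|\xi|)/2-2\gamma W^*(|y|)},
\qquad
|a(\xi+iy)|\leq Ce^{\gamma W^*(|y|)},
\]
and \(y\mapsto a(iy)\) is a Schwartz function bounded in modulus by \(\frac12\).
\end{lemma}

For \(j\in\{-1,1\}\), let \(g_j\) be the real even Schwartz function with
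\(\int g_j(v)e^{iyv}\,dv=\log(1+ja(iy))\). Define a finite real measure on
\([0,\infty)\) by
\[
k_j=2^{-1/2}\sum_{n\geq0}\frac1{n!}\bigl(g_j\mathbf 1_{(0,\infty)}\bigr)^{*n}.
\]
For \(\re\zeta\leq0\), its Laplace transform
\[
b_j(\zeta)=\int e^{\zeta v}\,k_j(dv)
=2^{-1/2}\exp\int_0^\infty g_j(v)e^{\zeta v}\,dv
\]
is bounded and bounded away from zero. On the imaginary axis,
\(|b_j(iy)|^2=b_j(iy)b_j(-iy)=\frac12(1+ja(iy))\), so \(b_j\) is not constant.
By Morera's theorem, the formula \(b_j(\zeta)=(1+ja(\zeta))/(2b_j(-\zeta))\) for
\(\re\zeta\geq0\) extends \(b_j\) to an entire function, and
\begin{equation}\label{eq:b}
|b_j(\xi+iy)|\leq Ce^{\gamma W^*(|y|)}\qquad\text{for all }\xi,y .
\end{equation}
Put \(T_ju(x)=\int u(x+v)\,k_j(dv)\). Since \(\sum_j|b_j(iy)|^2=1\),
Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\sum_j\langle T_ju,T_ju'\rangle_{L^2(\R)}=\langle u,u'\rangle_{L^2(\R)} .
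\end{equation}

Let \(f(x)=\frac1{2\pi}\int\Phi(iy)e^{-iyx}\,dy\), which is real, and put
\(u_z(x)=e^{zx}f(x)\) for \(z\in\R\). Shifting the line of integration gives
\(u_z(x)=\frac1{2\pi}\int\Phi(z+iy)e^{-iyx}\,dy\), and hence
\begin{equation}\label{eq:contour}
e^{-zx}T_ju_z(x)=\frac1{2\pi i}\int_{\re\zeta=\xi}
b_j(z-\zeta)\Phi(\zeta)e^{-\zeta x}\,d\zeta
\end{equation}
with \(\xi=z\). By \eqref{eq:b} and Lemma~\ref{lem:entire}, the integrand is at
most \(Ce^{W^*(|\xi|)/2-\xi x-\gamma W^*(|y|)}\) in modulus, with \(C\)
independent of \(z\). So \eqref{eq:contour} holds for every real \(\xi\). Take
\(\xi=W(|x|)/x\), or \(\xi=0\) if \(x=0\). Then \(W^*(|\xi|)\leq W(|x|)\) as in
\eqref{eq:legendre}. The same argument applies to \(f\), and we obtain
\begin{equation}\label{eq:dom}
|f(x)|+|e^{-zx}T_ju_z(x)|\leq C_0e^{-W(|x|)/2}\qquad\text{for all }x,z\in\R .
\end{equation}
In particular \(u_z\in L^2(\R)\) for every \(z\).

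\subsection{Restriction to a half line}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(2)}]
Let \(\Omega=\{-1,1\}\times[0,1]\times\R\), with the product \(m\) of counting
measure and Lebesgue measure. For \(\omega=(j,c,x)\) put
\[
X(\omega)=\max\{x,c\},\qquad
h_z(\omega)=e^{-zX(\omega)}\,T_j\bigl(u_z\mathbf 1_{(c,\infty)}\bigr)(x).
\]
We claim that \(|h_z|\leq G\) for all real \(z\), where
\[
G(\omega)=C_0e^{-W(|x|)/2}+\mathbf 1_{\{x\leq c\}}\int|f(x+v)|\,|k_j|(dv).
\]
If \(x>c\), the cutoff has no effect because \(k_j\) is supported in
\([0,\infty)\), and \eqref{eq:dom} applies. If \(x\leq c\) and \(z\leq0\), use
\(|u_z|\leq e^{zc}|f|\) on \((c,\infty)\). If \(x\leq c\) and \(z>0\), write the
truncated function as \(u_z-u_z\mathbf 1_{(-\infty,c]}\). Then apply
\eqref{eq:dom} to the first term, and \(|u_z|\leq e^{zc}|f|\) on
\((-\infty,c]\) to the second. This proves the claim.

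The integral in the definition of \(G\) is square integrable in \(x\). The part
\(x\leq c\) therefore contributes a bounded density on \([0,1]\) to the image
measure \(X_*(G^2m)\). The part \(x>c\) contributes a density at most
\(Ce^{-W(x)}\) on \((0,\infty)\). Hence
\[
\nu_0=4X_*(G^2m)+\min\{x,1\}f(x)^2\mathbf 1_{\{x>0\}}\,dx
\ \leq\ Ce^{-W(x)}\mathbf 1_{\{x>0\}}\,dx .
\]
Applying \eqref{eq:planch} for each \(c\) and integrating over \(c\) gives
\[
\int e^{(z+z')X}h_zh_{z'}\,dm
=\int_0^\infty\min\{x,1\}f(x)^2e^{(z+z')x}\,dx .
\]
On \(\Omega\times\{-1,1\}\) define the strictly positive functions
\[
L_\theta(\omega,\sigma)
=\tfrac12e^{\theta X(\omega)}\bigl(2G(\omega)+\sigma h_{\theta/2}(\omega)\bigr)^2 .
\]
The terms linear in \(\sigma\) cancel, so
\[
\sum_\sigma\int\sqrt{L_\theta L_\eta}\,dm
=\int e^{(\theta+\eta)X/2}\bigl(4G^2+h_{\theta/2}h_{\eta/2}\bigr)\,dm
=\int e^{(\theta+\eta)x/2}\,\nu_0(dx).
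\]
This is \eqref{eq:kernel} for \(\nu_0\).

For \(x>c\), the value \(h_z(\omega)\) is given by \eqref{eq:contour} with
\(\xi=0\). By \eqref{eq:doubling} that integral is analytic in \(z\) and \(x\).
Since \(b_j\) is not constant, there is a real \(z\) for which
\((b_j(z-iy)-b_j(-iy))\Phi(iy)\) does not vanish identically. Its Fourier
transform is analytic and not identically zero, so \(h_z\neq h_0\) for almost
every \(x>c\). At those points \(\log(2G+\sigma h_{\theta/2})\) is analytic,
bounded and nonconstant in \(\theta\), and so is not affine. Thus
\((L_\theta)\) is a deformation of \(\nu_0\). Since \(e^{-W}\leq Ce^{-V}\) on
\([0,\infty)\), Lemma~\ref{lem:subst} completes the proof.
\end{proof}

\section{Divergences of Other Orders}\label{sec:orders}

Until Section~\ref{sec:large}, fix \(\alpha\in(0,1)\) with
\(\alpha\neq\frac12\), and put \(\kappa=\beta/\alpha\neq1\). Constants may depend
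on \(\alpha\). A kernel is a function of \((\theta,\eta)\in\R^2\), and we use the
coordinates
\[
s=\alpha\theta+\beta\eta,\qquad t=\theta-\eta,
\qquad\text{so that}\qquad\theta=s+\beta t,\qquad\eta=s-\alpha t .
\]
We look for a deformation of the form \(L_\theta(x,w)=e^{\theta x}w(\theta)\),
where the function \(w\) is part of the observation. By \eqref{eq:kernel}, we
must make the resulting kernel a Laplace transform in \(s\) alone.

\subsection{A cone of kernels}

Let \(\K\) be the set of finite kernels of the form
\[
k(\theta,\eta)=\int w(\theta)^\alpha w(\eta)^\beta\,\Pi(dw),
\]
where \(\Pi\) is a Borel measure on the space of positive continuous functions
on \(\R\). This cone contains the nonnegative constants. It is closed under
products, convergent sums, convergent integrals of measurable families of
measures \(\Pi\), and dilations of \((\theta,\eta)\).

Write \(\langle\cdot\rangle\) for the mean over a torus. Let \(U\) be a positive
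trigonometric polynomial and \(a\) a vector of frequencies. Taking
\(w(\theta)=U(x+a\theta)^{1/\alpha}\) with a uniform phase \(x\) shows that
\begin{equation}\label{eq:phase}
\bigl\langle U(x+at)\,U(x)^\kappa\bigr\rangle\in\K .
\end{equation}

\begin{lemma}[Three elementary kernels]\label{lem:three}
Put \(\Delta(a,b)=\sin((a+b)t)-\sin at-\sin bt\). There are positive constants
\(K,K_0,K_1,c_0,\dots,c_3\), with \(K_1\geq2\), such that for all \(a,b\in\R\) the
cone \(\K\) contains
\begin{gather}
K+\cos at,\label{eq:one}\\
K_0+K_1\cos at-\cos2at,\label{eq:two}\\
c_0+c_1\cos at+c_2\cos bt+c_3\cos((a+b)t)\pm\Delta(a,b).\label{eq:three}
\end{gather}
\end{lemma}

\begin{proof}
In each case we expand \(U^\kappa\) in a small parameter \(\varepsilon>0\) and
divide \eqref{eq:phase} by a positive constant. For \(U=1+\varepsilon\cos x\),
the kernel is
\(\langle U^\kappa\rangle+\varepsilon\langle U^\kappa\cos x\rangle\cos at\), and
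\(\langle U^\kappa\cos x\rangle=\kappa\varepsilon/2+O(\varepsilon^2)\). This gives
\eqref{eq:one}.

Next let \(U=1+\varepsilon\cos x+\delta\cos2x\) with
\(\delta=-(\kappa-1)\varepsilon^2/8\). The coefficient of \(\cos at\) in
\eqref{eq:phase} is \(\kappa\varepsilon^2/2+O(\varepsilon^3)\). The coefficient
of \(\cos2at\) is
\[
\delta\langle U^\kappa\cos2x\rangle
=\delta\Bigl(\frac{\kappa\delta}2+\frac{\kappa(\kappa-1)\varepsilon^2}8
+O(\varepsilon^3)\Bigr)
=-\frac{\kappa(\kappa-1)^2}{128}\,\varepsilon^4+O(\varepsilon^5),
\]
which is negative. This gives \eqref{eq:two}.

Finally let \(U=1+\varepsilon(\cos x+\cos y+\sin(x+y))\), with frequencies
\((a,b)\). The three cosines in \eqref{eq:phase} have coefficients
\(\kappa\varepsilon^2/2+O(\varepsilon^3)\). The identities
\(\langle U^\kappa\partial_xU\rangle=\langle U^\kappa\partial_yU\rangle=0\) give
\[
\langle U^\kappa\sin x\rangle=\langle U^\kappa\sin y\rangle
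=\langle U^\kappa\cos(x+y)\rangle
=\tfrac14\kappa(\kappa-1)\varepsilon^2+O(\varepsilon^3)\neq0 .
\]
The sine terms are therefore a nonzero multiple of \(\Delta(a,b)\). Replacing
\((a,b)\) by \((-a,-b)\) reverses their sign, which gives \eqref{eq:three}.
\end{proof}

\subsection{An algebra of dominated kernels}

Put \(N=\log_2K_1\). A \emph{base} is a kernel \(B=\int\cos(at)\,m(da)\), where
\(m\) is a positive measure of finite \emph{weight}
\(\int(1+|a|)^N\,m(da)\). For a real kernel \(h\), let \(\|h\|\) be the infimum of
the weights of the bases \(B\) with
\[
B+h\in\K\qquad\text{and}\qquad B-h\in\K .
\]
For a complex kernel put \(\|h\|=\|\re h\|+\|\im h\|\). Elements of \(\K\) are
nonnegative, so \(|h|\leq\|h\|\) pointwise. Adding bases gives the triangle
inequality for series. It also applies to the integrals below, whose bases and
representing measures are explicit and depend measurably on the parameters.
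A product of bases is a base whose weight is at most the product of the
weights, and
\[
BB'\pm hh'=\tfrac12\bigl[(B+h)(B'\pm h')+(B-h)(B'\mp h')\bigr].
\]
Hence \(\|hh'\|\leq\|h\|\,\|h'\|\).

\begin{lemma}[Kernels of finite norm]\label{lem:norm}
\leavevmode
\begin{enumerate}
\item If \(h=\sum_nh_ne^{ia_nt}\) and \(\sum_nh_na_n=0\), then
\(\|h\|\leq C\sum_n|h_n|(1+|a_n|)^{N+1}\).
\item The norms \(\|e^{iys}\|\) are bounded for \(|y|\leq1/\alpha\).
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:one}, the base \(2K+\cos at\) shows that
\(\|\cos at\|\leq C(1+|a|)^N\). By \eqref{eq:three},
\(\|\Delta(a,b)\|\leq C(1+|a|+|b|)^N\). The identity
\[
\sin at-a\sin t=\int_0^a\Delta(1,b)\,db-\int_0^1\Delta(a,b)\,db
\]
then gives \(\|\sin at-a\sin t\|\leq C(1+|a|)^{N+1}\). Part (1) follows, since
\(h=\sum_nh_n\bigl(\cos a_nt+i(\sin a_nt-a_n\sin t)\bigr)\).

For part (2), let \(U=1+\varepsilon\cos x\), write
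\(U^\kappa=\sum_nb_ne^{inx}\), and put
\(k_x=U(x+y\theta)U(x+y\eta)^\kappa\). The mean
\(\langle k_x\rangle=b_0+\varepsilon b_1\cos yt\) is a base, and the means of
\((1\pm\cos x)k_x\) and \((1\pm\sin x)k_x\) lie in \(\K\). Therefore
\(\langle e^{-ix}k_x\rangle\) has bounded norm for \(|y|\leq1/\alpha\). Direct
computation gives
\[
\langle e^{-ix}k_x\rangle=e^{iys}g(yt),\qquad
g(u)=e^{i\beta u}\Bigl(\frac\varepsilon2b_0+b_1e^{-iu}
+\frac\varepsilon2b_2e^{-2iu}\Bigr).
\]
The bracket equals \(\frac\varepsilon2(1+\kappa e^{-iu})+O(\varepsilon^2)\). Since
\(\kappa\neq1\), it has no real zero for small \(\varepsilon\). Moreover
\(g'(0)=0\), because every kernel \(w(s+\beta t)^\alpha w(s-\alpha t)^\beta\) with
smooth \(w\) has zero derivative in \(t\) at \(t=0\). Hence
\(1/g(u)=\sum_nd_ne^{i(n-\beta)u}\), with rapidly decreasing \(d_n\) and
\(\sum_nd_n(n-\beta)=0\). Part (1) bounds \(\|1/g(yt)\|\), and multiplication
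proves the claim.
\end{proof}

\subsection{One correction step}

\begin{lemma}[Correction]\label{lem:step}
There is a constant \(C_1\) with the following property. For \(0<\tau\leq1\) and
every real kernel \(h\) of finite norm, there are a number \(c\geq0\) and real
kernels \(h',h''\) such that
\[
c+h-h'-s\,h''\in\K,\qquad
c\leq\frac{C_1}\tau\|h\|,\qquad
\|h'\|\leq C_1\tau\|h\|,\qquad
\|h''\|\leq C_1\|h\| .
\]
\end{lemma}

\begin{proof}
The case \(h=0\) is trivial. Otherwise choose a base \(B\) of weight at most
\(2\|h\|\) with \(B+h\in\K\). We first lower its frequencies. For \(a\in\R\), let
\(n\geq0\) be the least integer with \(2^{-n}|a|\leq1\). For \(1\leq i\leq n\),
multiply \eqref{eq:two} at frequency \(2^{-i}a\) by \(K_1^{i-1}\). Summing over
\(i\) gives
\[
K_0\sum_{i=1}^nK_1^{i-1}+K_1^n\cos(2^{-n}at)-\cos at\in\K .
\]
Here \(\sum_{i=1}^nK_1^{i-1}\leq K_1^n\leq K_1(1+|a|)^N\). Integrating over the
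frequencies of \(B\), we find a base \(B'=\int_{[-1,1]}\cos(at)\,m'(da)\) such
that \(m'\) has mass at most \(C\|h\|\) and \(B'-B\in\K\). Thus \(B'+h\in\K\).

It remains to cancel \(\cos at\) for \(|a|\leq1\). Put \(y=a/\alpha\) and
\(j(u)=\alpha e^{i\beta u}+\beta e^{-i\alpha u}\), so that \(j'(0)=0\). Define
\[
J=\alpha\cos y\theta+\beta\cos y\eta=\re\bigl(e^{iys}j(yt)\bigr),
\qquad
H=\re\Bigl(i\,j(yt)\int_0^ye^{i\sigma s}\,d\sigma\Bigr).
\]
By Lemma~\ref{lem:norm}, \(\|J\|\) and \(\|H\|\) are bounded uniformly in
\(|a|\leq1\). From \(e^{iys}-1=is\int_0^ye^{i\sigma s}\,d\sigma\) we obtain
\[
J=\alpha\cos(\beta yt)+\beta\cos at+sH .
\]
The choice \(w(\theta)=\exp(-\tau\cos y\theta)\) shows that \(e^{-\tau J}\in\K\).
The exponential series gives \(e^{-\tau J}=1-\tau J+R\) with
\(\|R\|\leq C\tau^2\). Add \(\tau\alpha(K+\cos\beta yt)\), which lies in \(\K\) by
\eqref{eq:one}, and divide by \(\tau\beta\). The result is
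\[
\frac{1+\tau\alpha K}{\tau\beta}-\cos at+\frac R{\tau\beta}-s\,\frac H\beta\in\K .
\]
Integrating this against \(m'\) and adding \(B'+h\) proves the lemma.
\end{proof}

\subsection{The iteration}

The term \(sh''\) in Lemma~\ref{lem:step} is not small. We make it small by
lowering the frequency scale, and we absorb the factor \(s\) by differentiating
the density in \(x\).

\begin{proposition}[A deformation with bounded support]\label{prop:compact}
For \(\alpha\in(0,1)\) with \(\alpha\neq\frac12\), some measure with a bounded
density supported in \([0,2]\) has a deformation of order \(\alpha\).
\end{proposition}

\begin{proof}
For \(\lambda>0\), define \(\|h\|_\lambda\) in the same way as \(\|h\|\), with the
weight \((1+|a|/\lambda)^N\). Then \(\|h\|_\lambda\) is the norm of
\(h(\theta/\lambda,\eta/\lambda)\), and
\(\|h\|_{\lambda/2}\leq2^N\|h\|_\lambda\). By dilation, Lemma~\ref{lem:step}
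holds for \(\|\cdot\|_\lambda\), with the last bound replaced by
\begin{equation}\label{eq:scaled}
\|h''\|_\lambda\leq C_1\lambda\|h\|_\lambda .
\end{equation}
Choose \(\tau\in(0,1]\) and \(\lambda>0\) with
\(2^NC_1(\tau+4\lambda)\leq\frac12\), and put \(\lambda_n=2^{-n}\lambda\).

Let \(\upsilon_n\) be the uniform probability measure on \([0,2^{-n}]\). Let
\(\F_n\) be the set of Laplace transforms \(F(s)\) of the functions
\[
g*\upsilon_{n+1}*\upsilon_{n+2}*\cdots,
\qquad0\leq g\leq1,\qquad g=0\text{ outside }[0,2-2^{-n}].
\]
These functions take values in \([0,1]\) and vanish outside \([0,2]\), and
\(\F_n\subset\F_{n+1}\). The Laplace transform of \(\upsilon_{n+1}\) is
\(2^{n+1}(e^{s/2^{n+1}}-1)/s\). Hence every \(F\in\F_n\) satisfies
\begin{equation}\label{eq:byparts}
sF(s)=2^{n+1}\bigl(F^+(s)-F^-(s)\bigr)\qquad\text{with }F^\pm\in\F_{n+1}.
\end{equation}

We construct finite sums \(E_n=\sum_iF_{n,i}(s)h_{n,i}\), with
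\(F_{n,i}\in\F_n\) and real kernels \(h_{n,i}\), and we put
\(e_n=\sum_i\|h_{n,i}\|_{\lambda_n}\). Start with \(E_0=F(s)(-k)\), where
\(F\in\F_0\) is nonzero and \(k\) is the kernel \eqref{eq:one} with \(a=1\). Then
\(e_0<\infty\), since \(k\) is both a base and an element of \(\K\). Given \(E_n\),
apply Lemma~\ref{lem:step} at scale \(\lambda_n\) to each \(h_{n,i}\). This gives
\[
k_{n,i}=c_{n,i}+h_{n,i}-h'_{n,i}-s\,h''_{n,i}\in\K .
\]
Define
\[
E_{n+1}=\sum_i\Bigl(F_{n,i}h'_{n,i}+F^+_{n,i}\,2^{n+1}h''_{n,i}
-F^-_{n,i}\,2^{n+1}h''_{n,i}\Bigr).
\]
By \eqref{eq:byparts},
\begin{equation}\label{eq:telescope}
E_n-E_{n+1}+\sum_ic_{n,i}F_{n,i}=\sum_iF_{n,i}k_{n,i},
\end{equation}
and by \eqref{eq:scaled},
\[
e_{n+1}\leq2^NC_1\bigl(\tau+2^{n+2}\lambda_n\bigr)e_n\leq\tfrac12e_n .
\]
Thus \(E_n\to0\) pointwise and \(\sum_{n,i}c_{n,i}\leq2C_1e_0/\tau\). The function
\(M_0=\sum_{n,i}c_{n,i}F_{n,i}\) is therefore the Laplace transform of a
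bounded nonnegative density supported in \([0,2]\). Summing
\eqref{eq:telescope} over \(n\) gives the exact identity
\[
M_0(\alpha\theta+\beta\eta)
=F(s)\,k(\theta,\eta)+\sum_{n,i}F_{n,i}(s)\,k_{n,i}(\theta,\eta).
\]

Each term on the right has the form
\[
\iint\bigl(e^{\theta x}w(\theta)\bigr)^\alpha\bigl(e^{\eta x}w(\eta)\bigr)^\beta
f(x)\,dx\,\Pi(dw),\qquad f\geq0 .
\]
On the disjoint union of these measure spaces, the functions
\(L_\theta(x,w)=e^{\theta x}w(\theta)\) satisfy \eqref{eq:kernel} with \(M_0\). On
the first of them, which has positive measure, \(\log w\) is analytic, periodic
and nonconstant. Hence \((L_\theta)\) is a deformation.
\end{proof}

\subsection{Orders one and higher}\label{sec:large}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(3)}]
Choose affine coordinates in which the ball contains
\([0,2]\times[0,1]^{d-1}\). For \(\alpha<1\), combine
Proposition~\ref{prop:compact} with Lemma~\ref{lem:subst}.

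For \(\alpha=1\), it suffices to deform the uniform law on \([0,2]\). Its Laplace
transform is \(M_1M_2\), where \(M_1\) and \(M_2\) are those of the uniform laws on
\(\{0,1\}\) and on \([0,1]\). Its divergence \(D_1\) is therefore the sum of the
divergences of these two exponential families. Toss a fair coin, record the
result, and observe two independent draws from the first family or from the
second according to the toss. This model has the same divergence \(D_1\). When
the first family is chosen, \(\log L_\theta\) is an affine function plus
\(\log M_2(\theta)-\log M_1(\theta)\). This is analytic, and it is not affine
because the two uniform laws have different variances.
\end{proof}

\begin{proposition}[Large orders for the normal family]
For \(1<\alpha<\infty\), the family \(N(\theta,1)\) is not \(\alpha\)-rigid. Hence
\(\frac12\) is the only order in \((0,\infty)\) at which it is rigid.
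\end{proposition}

\begin{proof}
Let \(Q_\theta\) be the law of the Poisson process on \(\R\) with intensity
\[
\lambda_\theta(x)=c\,(1+(x-\theta)^2)^{-1/(\alpha-1)} .
\]
By translation it suffices to consider the pair \((0,\eta)\). For the
restrictions to \([-R,R]\), the quantity \((\alpha-1)D_\alpha\) is the integral
over that interval of
\[
\lambda_0^\alpha\lambda_\eta^\beta-\alpha\lambda_0-\beta\lambda_\eta
=c\,(1+x^2)^{-\alpha/(\alpha-1)}(\eta^2-2x\eta)+\beta(\lambda_0-\lambda_\eta).
\]
The odd term integrates to zero. The integral of \(\lambda_0-\lambda_\eta\) tends
to zero as \(R\to\infty\), because the intensity vanishes at infinity. R\'enyi
divergences of positive order converge along increasing \(\sigma\)-fields
\cite{vEH}, so \(D_\alpha(Q_0\|Q_\eta)\) is a positive multiple of \(c\eta^2\). A
suitable \(c\) gives the normal value \(\alpha\eta^2/2\). On the other hand,
\[
D_{1/2}(Q_0\|Q_\eta)=\int\bigl(\sqrt{\lambda_0}-\sqrt{\lambda_\eta}\bigr)^2dx
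\leq\int|\lambda_0-\lambda_\eta|\,dx\leq2c|\eta|,
\]
whereas the normal value is \(\eta^2/4\). The two models are not equivalent. The
last assertion follows from Corollary~\ref{cor:class}.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

For the log concave exponential families of Corollary~\ref{cor:class}, the
Hellinger immersion determines the experiment exactly when
\(\int^\infty V(r)r^{-3}\,dr\) diverges. In that case the discrepancy tensor of
\cite{AG} is fixed by the global geometry of the immersion. When the integral
converges, an inequivalent model has a congruent immersion, and thus the same
fundamental forms of every order. At each other order in \((0,1]\), a density
bounded below on a single ball is enough to destroy rigidity.

Three cases are left open. On the line, Theorem~\ref{thm:main} does not decide
Hellinger rigidity for every density whose two tails take turns being the
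heavier one, and a similar gap remains for densities on \(\R^d\) that are not
radial. Parts (2) and (3) say nothing about base measures on a lattice, where
the threshold may be different. Finally, the orders \(\alpha>1\) have been
treated only for the normal location family.

\section{Appendix}\label{appendix}

We prove Lemma~\ref{lem:entire}. We may replace \(V\) by \(\max\{V,1\}\).

\subsection{Regularization of the tail}

Put
\[
W(r)=9\int_1^\infty\min\bigl\{(r/\sigma)^{3/2},(r/\sigma)^{5/2}\bigr\}\,
V(\sigma)\,\frac{d\sigma}\sigma .
\]
Restricting the integral to \([r,2r]\) shows that \(W(r)\geq V(r)\) for
\(r\geq1\). Fubini's theorem gives \(\int_0^\infty W(r)r^{-3}\,dr<\infty\). Also
\(\lambda^{3/2}W(r)\leq W(\lambda r)\leq\lambda^{5/2}W(r)\) for \(\lambda\geq1\),
so \(0<W^*(y)<\infty\) for \(y>0\). Substituting \(\lambda^{2/3}r\) and
\(\lambda^2r\) for \(r\) in the definition of \(W^*(\lambda y)\) gives
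\eqref{eq:doubling}.

\subsection{The function \texorpdfstring{$\Phi$}{Phi}}

Let \(g(\zeta)=1-(1-(\sinh\zeta/\zeta)^2)^2\). There are \(A,A'>0\) such that
\begin{equation}\label{eq:g}
\log|g(\xi+iy)|\leq A\min\{\xi^4,|\xi|\}-A'\min\{y^4,1\}.
\end{equation}
In a small square \(|\xi|,|y|\leq\delta\), this follows from
\(g=1-\zeta^4/9+O(\zeta^6)\) and \(\re\zeta^4\geq y^4/2-17\xi^4\). We have
\(0\leq g(iy)<1\) for \(y\neq0\), and \(g\to0\) at infinity in every vertical
strip. So for some \(\delta'\in(0,\delta]\), the modulus of \(g\) is bounded by a
constant less than one on \(\{|\xi|\leq\delta',\ |y|\geq\delta\}\). For
\(|\xi|\geq\delta'\), the bound \(|g|\leq3e^{4|\xi|}\) gives \eqref{eq:g} after
enlarging \(A\).

Put \(n_k=\lceil W^*(2^k)\rceil\) and
\(\Phi_0(\zeta)=\prod_{k\geq0}g(2^{-k}\zeta)^{n_k}\). The product converges
locally uniformly because \(n_k\leq C8^k\), and \(\Phi_0(0)=1\). For \(\xi>0\),
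\eqref{eq:doubling} gives
\[
\sum_kn_k\min\{(2^{-k}\xi)^4,2^{-k}\xi\}
\leq CW^*(\xi)\Bigl(\sum_{2^k\leq\xi}(2^k/\xi)^{2/3}+\sum_{2^k>\xi}\xi/2^k\Bigr)
\leq CW^*(\xi).
\]
If \(2^k\leq|y|<2^{k+1}\), then \(n_k\geq W^*(|y|)/8\). Together with
\eqref{eq:g}, these bounds give
\[
|\Phi_0(\xi+iy)|\leq C\exp\bigl(CW^*(|\xi|)-\tfrac18A'W^*(|y|)\bigr).
\]
By \eqref{eq:doubling}, the function \(\Phi(\zeta)=\Phi_0(\varepsilon\zeta)\)
satisfies the required bound for small \(\varepsilon\), with
\(2\gamma=A'\varepsilon^3/8\).

\subsection{The function \texorpdfstring{$a$}{a}}

Put \(m_k=\lceil W(2^{k+1})\rceil\). The convergence of \(\int W(r)r^{-3}\,dr\)
implies \(\sum_km_k4^{-k}<\infty\). Choose \(k_0\) so large that
\(\tau=e\sum_{k\geq k_0}m_k4^{-k}\) satisfies \(2\tau\leq1\) and
\((2\tau)^{5/3}\leq\gamma\). With \(\sinc z=\sin z/z\), define
\[
a(\zeta)=\frac12\prod_{k\geq k_0}\bigl(\sinc(e\,4^{-k}\zeta^2)\bigr)^{m_k}.
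\]
This function is even, entire and nonconstant. On both axes it is real and
bounded in modulus by \(\frac12\). We have
\(|\sinc z|\leq e^{|\im z|}\min\{1,1/|z|\}\). If \(2^k\leq|\zeta|<2^{k+1}\) with
\(k\geq k_0\), the \(k\)th factor gains \(e^{-m_k}\leq e^{-W(|\zeta|)}\). Therefore
\[
|a(\zeta)|\leq Ce^{\tau|\im\zeta^2|-W(|\zeta|)}
\leq Ce^{2\tau|y||\zeta|-W(|\zeta|)}
\leq Ce^{W^*(2\tau|y|)}\leq Ce^{\gamma W^*(|y|)} .
\]
On the disc of radius \(1/(1+|y|)\) about \(iy\) we have \(|\im\zeta^2|\leq2\). The
first of these bounds and Cauchy's estimates then show that \(y\mapsto a(iy)\)
is a Schwartz function. \qed

\end{document}
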